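# The Worst-Case Convergence Factor of BiCG and the Divergence of BiCGSTAB for PageRank with a Gaussian Shadow Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence factor of the biconjugate gradient method (BiCG) for PageRank, in exact arithmetic and with a Gaussian shadow vector. For damping factor $\alpha$ it is $2\alpha/(1-\alpha)$, allowing a prefactor polynomial in the dimension. For $\alpha>1/3$ there are regular directed graphs of bounded degree, with suitable teleportation vectors, on which with high probability BiCG diverges exponentially and QMR stagnates, for a number of steps proportional to the size of the graph. BiCGSTAB diverges in the same sense for every $\alpha\ge0.6$. Randomizing the shadow vector therefore does not make these solvers reliable, even for well-conditioned, diagonally dominant M-matrices. We also find the worst-case factor of BiCG under inner-outer preconditioning. With exact inner solves and inner damping factor $\beta<\alpha$, it is below one precisely when $\beta>(3\alpha-1)/(3-\alpha)$.

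**Key words.** PageRank, BiCG, BiCGSTAB, QMR, inner-outer preconditioning, shadow vector

**AMS subject classifications.** 65F10, 65F08, 65C40

## 1. Introduction

The power method solves every PageRank problem with convergence factor at most $\alpha$, using very little memory. Gleich, Gray, Greif, and Lau [8] sought faster methods with similar storage and introduced the inner-outer iteration. They also used it to precondition BiCGSTAB [16]. On the graph `in-2004` with $\alpha=0.99$, that combination needed fewer matrix-vector products than any other method they tested. Without the preconditioner, BiCGSTAB diverged or broke down. Similar failures are reported in [3]. Two questions follow. Can such failures be blamed on an unlucky shadow vector? And how much inner-outer preconditioning rules them out?

The existing theory of BiCG [6], QMR [7], and BiCGSTAB answers neither. A random shadow vector almost surely prevents exact breakdown of BiCG (Joubert [10]), and Sonneveld [15] gives a statistical model of convergence with random shadow vectors. Convergence bounds such as those in [1, 7] involve quantities generated by the Lanczos process itself. In the other direction, Duintjer Tebbens and Meurant [5] prescribe BiCG convergence curves and eigenvalues together, but they construct the shadow vector along with the matrix. The difficulty that complex eigenvalues cause for the stabilizing steps of BiCGSTAB is also well known [14]. The recent lower bounds [2, 4] concern systems that are hard for whole classes of matrix-vector algorithms, GMRES included.

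In this paper we show that the three solvers can fail on easy systems, with the system fixed before the shadow vector is drawn. For BiCG we prove a matching upper bound. Roughly speaking, *BiCG can be as slow as Richardson iteration with the worst parameter from the spectral region, and no slower.* We know of no earlier proof of exponential divergence for a random shadow vector, and no earlier exact worst-case factor of this kind. All results assume exact arithmetic and no restarts.

Section 2 describes the solvers, and section 3 states the two main theorems. They are proved in sections 4 and 5. Section 6 derives the thresholds for PageRank and for the inner-outer preconditioner, and section 7 discusses what remains open.

## 2. Lanczos-type solvers for PageRank

Let $P$ be a column stochastic $n\times n$ matrix, $\mathbf v$ a probability vector, and $0<\alpha<1$. The PageRank vector solves
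$$(I-\alpha P)\mathbf x=(1-\alpha)\mathbf v. \tag{2.1}$$
We apply the preconditioner $\sum_{i=0}^m(\beta P)^i$ of [8], with $0\le\beta\le\alpha$, on the right. The solver then works with
$$A=\varphi(P),\qquad \varphi(z)=(1-\alpha z)\sum_{i=0}^m(\beta z)^i, \tag{2.2}$$
and its residuals are those of (2.1). The case $m=0$ means no preconditioning. The case $m=\infty$, for which we require $\beta<\alpha$, means exact inner solves.

More generally, call $\varphi$ *admissible* if it is a nonconstant real rational function with no poles in the closed unit disk $\overline{\mathbb D}$, and $\varphi(\overline{\mathbb D})$ does not meet $(-\infty,0]$. The corresponding preconditioner is $(I-\alpha P)^{-1}\varphi(P)$. The identity
$$\frac{1-\alpha z}{1-\beta z}=\frac1{1+\alpha_\beta\beta}\Big(1-\alpha_\beta\frac{z-\beta}{1-\beta z}\Big),\qquad \alpha_\beta=\frac{\alpha-\beta}{1-\alpha\beta}, \tag{2.3}$$
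shows that its left side has positive real part on $\overline{\mathbb D}$. So does $1-(\beta z)^{m+1}$. Hence the functions (2.2) are admissible.

We use the standard description of the solvers by polynomials [9]. Let $\mathbf b$ be a nonzero multiple of the initial residual $\mathbf r_0\ne0$, and let $d$ be the dimension of its Krylov space. The shadow vector is $\mathbf g\sim N(0,I)$. For $F$ analytic near the spectrum of $A$, put
$$\mathcal L(F)=\mathbf g^TF(A)\mathbf b.$$
Define
$$\mu_j=\mathcal L(z^j),\qquad \tau_k=\det(\mu_{i+j})_{0\le i,j<k},\qquad \tau_k'=\det(\mu_{i+j+1})_{0\le i,j<k}.$$

For $1\le k\le d$, some $\mathbf g$ gives $\mu_0=\dots=\mu_{k-2}=0$ and $\mu_{k-1}=1$, and hence $\tau_k=\pm1$. Thus $\tau_k$ is a nonzero polynomial in $\mathbf g$. Replacing $\mathbf b$ by $A\mathbf b$ shows the same for $\tau_k'$. Almost surely none of these determinants vanishes, and BiCG does not break down.

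There is then a unique monic real polynomial $\pi_k$ of degree $k$ with $\mathcal L(\pi_kF)=0$ whenever $\deg F<k$. Its zeros are the *Ritz values*, and
$$h_k:=\mathcal L(\pi_k^2)=\tau_{k+1}/\tau_k,\qquad \pi_k(0)=(-1)^k\tau_k'/\tau_k.$$
With $p_k=\pi_k/\pi_k(0)$, the residuals of BiCG, BiCGSTAB, and QMR are
$$\mathbf r_k=p_k(A)\mathbf r_0,\qquad \mathbf r_k^{S}=\prod_{j=1}^k(I-\omega_jA)\,\mathbf r_k,\qquad \mathbf r_k^{Q}=\frac{\sum_{j\le k}\|\mathbf r_j\|_2^{-2}\,\mathbf r_j}{\sum_{j\le k}\|\mathbf r_j\|_2^{-2}}. \tag{2.4}$$
Standard BiCGSTAB chooses each real number $\omega_j$ to minimize $\|\mathbf r_j^S\|_2$. The last formula is for QMR without look-ahead and with unit Lanczos vectors [17]. BiCG terminates with $\mathbf r_d=0$.

## 3. The worst-case convergence factor

Let $\Gamma$ be the image of the unit circle under $\varphi$, and let
$$u(\lambda,\theta)=\big|(1-\lambda/\theta)(1-\lambda/\bar\theta)\big|^{1/2}.$$
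This is the factor per step, at the eigenvalue $\lambda$, of Richardson iteration with alternating step lengths $1/\theta$ and $1/\bar\theta$. Define
$$R(\varphi)=\max_{\lambda,\theta\in\Gamma}u(\lambda,\theta),\qquad S(\varphi)=\max_{\lambda,\theta\in\Gamma}u(\lambda,\theta)\frac{|\operatorname{Im}\lambda|}{|\lambda|}.$$

**Theorem 3.1.** *Let $\varphi$ be admissible and $\gamma>R(\varphi)$. There is $C=C(\varphi,\gamma)$ such that for every $n\times n$ column stochastic $P$, every $\mathbf r_0\neq0$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\mathbf r_k\|_1\le(2n/\delta)^C\gamma^k\|\mathbf r_0\|_1\qquad(0\le k\le d).$$

**Theorem 3.2.** *Let $\varphi$ be admissible and $\delta\in(0,1)$.*

(a) *Let $0<\gamma<R(\varphi)$. There are constants $c,C,D>0$ with the following property. For every integer $K\ge1$ there are an unweighted directed graph with at most $CK$ nodes, all of in-degree and out-degree $D$, and a positive teleportation vector $\mathbf v$ such that, starting from $\mathbf x_0=\mathbf v$, with probability at least $1-\delta$,*
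$$\|\mathbf r_k\|_1\ge c\gamma^k\|\mathbf r_0\|_1>0\qquad(0\le k\le K).$$
*If $\gamma>1$, then on the same event $\|\mathbf r_k^Q\|_1\ge c\|\mathbf r_0\|_1$ for $0\le k\le K$.*

(b) *If $0<\gamma<S(\varphi)$, the first assertion of* (a) *holds for $\mathbf r_k^S$, simultaneously for all real choices of the $\omega_j$.*

Together the theorems identify $R(\varphi)$ as the worst-case factor of BiCG. We say that a method *can diverge* if it satisfies the lower bound $c\gamma^k$ with $\gamma>1$. Since $c$ is independent of $K$, such a method needs $\Omega(n)$ steps to reach any relative tolerance below $c$. The power method needs a number of steps independent of $n$.

The examples have two spectral clusters, together with their conjugates. The first, near $\theta$, attracts almost all Ritz values, so $p_k$ is of order $u(\lambda,\theta)^k$ around the second, near $\lambda$. The second consists of Jordan blocks of many lengths. A few Ritz values make its contribution to $\mathcal L$ negligible, but they reduce its contribution to the residual far less. BiCG thus neglects a component that keeps growing.

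## 4. Convergence analysis

**4.1. Locating the Ritz values.** Fix $k<d$ and put $f_k=\mathbf g^TA^{-1}p_k(A)^2\mathbf b$. We view $h_k$ and $f_k$ as functions of $\mathbf g$. The probability estimate below is an elementary form of a principle used by Kane [11]: a polynomial in Gaussian variables is rarely much smaller than its derivative.

**Lemma 4.1.** *We have $\nabla h_k=\pi_k(A)^2\mathbf b$ and $\nabla f_k=A^{-1}p_k(A)^2\mathbf b$. For $H\in\{h_k,f_k\}$, a fixed unit vector $\mathbf w$, and $t>0$,*
$$\Pr\big(|\mathbf w^T\nabla H|>t|H|\big)\le4(2k+1)^2/t.$$

*Proof.* Let $\partial$ denote a partial derivative in $\mathbf g$. Both $\partial\pi_k$ and $(\partial p_k)/z$ are polynomials of degree below $k$. The terms $2\mathcal L(\pi_k\partial\pi_k)$ and $2\mathcal L(p_k\partial p_k/z)$ therefore vanish, which gives the gradients. Since $h_k\ne0$, the gradient of $f_k$ is nonzero, so $f_k\not\equiv0$.

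By Cramer's rule, $H$ is a quotient of nonzero polynomials of degree at most $s=2k+1$. Condition on the part of $\mathbf g$ orthogonal to $\mathbf w$. The logarithmic derivative of either polynomial exceeds $t/2$ in modulus only if the standard normal variable $\mathbf w^T\mathbf g$ lies within $2s/t$ of one of at most $s$ roots. This has probability at most $2s^2/t$. ∎

Define
$$\mathbf Y_k=\frac{\nabla h_k}{h_k},\qquad G_k(z)=\mathbf g^T(zI-A)^{-1}\mathbf Y_k=\frac1{h_k}\mathcal L\Big(\frac{\pi_k^2}{z-\cdot}\Big).$$

**Lemma 4.2.** *Almost surely, $zG_k(z)\to1$ as $z\to\infty$, and*
$$G_k(z)=\frac{\pi_k(z)}{h_k}\mathcal L\Big(\frac{\pi_k}{z-\cdot}\Big),\qquad \frac1{G_k(0)}=-\mathbf g^TA\frac{\nabla f_k}{f_k}. \tag{4.1}$$
*In particular, Ritz values outside the spectrum of $A$ are zeros of $G_k$, with at least the same multiplicity.*

*Proof.* The limit is $\mathcal L(\pi_k^2)/h_k=1$. The first identity holds because $(\pi_k(z)-\pi_k(t))/(z-t)$ has degree below $k$ in $t$. The second follows from $G_k(0)=-f_k/\mathcal L(p_k^2)$ and Lemma 4.1. ∎

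We also use a classical form of Jensen's inequality; see [12] for the potential theory. Let $\Omega\ni\infty$ be a domain whose complement contains a disk, and let $g_\Omega$ be its Green function. If $F$ is analytic in $\Omega$, $F(\infty)=1$, and $|F|\le M$, then its zeros $t$ satisfy
$$\sum_t g_\Omega(t,\infty)\le\log M. \tag{4.2}$$
Consequently a compact set $E\subset\Omega$ contains at most $C(\Omega,E)\log M$ zeros.

**4.2. Proof of Theorem 3.1.** Here $C$ denotes constants depending only on $\varphi$ and $\gamma$, and $M=2n/\delta$. By Lemma 4.1 and a union bound, with probability at least $1-\delta$,
$$\|\mathbf g\|_\infty,\quad \|\mathbf Y_k\|_1,\quad \|\nabla f_k/f_k\|_1\ \le M^C\qquad\text{for all }k<d.$$
We work on this event.

Let $\Sigma$ be $\varphi(\overline{\mathbb D})$ with its holes filled. Then $0\notin\Sigma$ and $\partial\Sigma\subset\Gamma$. Since $\log u$ is subharmonic in each variable,
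$$u\le R(\varphi)\quad\text{on }\Sigma\times\Sigma. \tag{4.3}$$
Choose $\varrho>1$, $r>0$, and a bounded open set $U\supset\Sigma$ such that $\varphi$ is analytic on $\varrho\overline{\mathbb D}$, the disk $|z|\le r$ misses $U$, and $u\le\gamma$ on $\varphi(\varrho\overline{\mathbb D})\times U$. On the Riemann sphere, choose a domain $\Omega$ that contains the complement of $U$ and whose closure misses $\Sigma$.

For $z\in\Omega$, the functions $x\mapsto(1+|z|)/(z-\varphi(x))$ are analytic and uniformly bounded on a fixed disk of radius greater than one. Expanding in powers of $x$ and using $\|P\|_1=1$ gives $(1+|z|)\|(zI-A)^{-1}\|_1\le C$. Hence
$$(1+|z|)|G_k(z)|\le M^C\qquad(z\in\Omega).$$
By (4.2), applied to $zG_k(z)$, at most $C\log M$ Ritz values lie outside $U$. By (4.1), $|G_k(0)|\ge M^{-C}$. Jensen's formula on $|z|\le r$ then shows that the Ritz values $t$ satisfy
$$\prod_t\max(1,r/|t|)\le M^C.$$

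Let $\lambda\in\varphi(\varrho\overline{\mathbb D})$. Because $p_k$ is real, $|p_k(\lambda)|=\prod_tu(\lambda,t)$. A factor with $t\in U$ is at most $\gamma$, and any other factor is at most $C\max(1,r/|t|)$. Thus $|p_k(\varphi(x))|\le M^C\gamma^k$ for $|x|\le\varrho$. Cauchy's estimates give
$$\|p_k(A)\|_1\le M^C\gamma^k\sum_{i\ge0}\varrho^{-i},$$
which proves the theorem. ∎

## 5. Divergence analysis

Call a pair of roots of unity $\xi_1,\xi_2$ *generic* if $\varphi'(\xi_1)\varphi'(\xi_2)\ne0$ and the numbers $\varphi(\xi_1)$, $\varphi(\xi_2)$ and their conjugates are all distinct. The function $\varphi$ is real at only finitely many points of the unit circle. Otherwise $\varphi(z)=\varphi(1/z)$ identically, so $\varphi$ would have no poles on the sphere and would be constant. Generic pairs are therefore dense among pairs of points on the circle.

Fix a generic pair and numbers $0<\gamma<\gamma_1<u(\varphi(\xi_2),\varphi(\xi_1))$. For a small $\varepsilon$ with $1/\varepsilon$ an integer, and for $a=1,2$, put
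$$z_a=(1-\varepsilon)\xi_a,\qquad\varphi_a(x)=\varphi(z_a+\varepsilon x),\qquad\lambda_a=\varphi_a(0).$$
Write $\theta=\lambda_1$ and $\lambda=\lambda_2$. Let $V$ be the open $r$-neighborhood of the segment $[0,\theta]$. Choose first $r\le1$ and then $\varepsilon$ small enough that the following hold.

- The closed disks of radius $5r$ about $\theta,\bar\theta,\lambda,\bar\lambda$ are disjoint.
- Each $\varphi_a$ is analytic with $|\varphi_a-\lambda_a|\le r/2$ on $|x|\le2$, and $\varphi_a'(0)\ne0$.
- For $z\in V$ and $|t-\theta|\le2r$,
$$|(\lambda-t)(\lambda-\bar t)|\ge\gamma_1^2\,|(z-t)(z-\bar t)|. \tag{5.1}$$

The last condition follows by continuity, since $|(z-\theta)(z-\bar\theta)|\le(1-s^2)|\theta|^2$ for $z=s\theta$ with $0\le s\le1$.

**5.1. The graphs.** Let $\kappa\ge4$ be an integer, to be chosen at the end, and put
$$\sigma_l=\exp(-l^\kappa),\qquad n_1=2K,\qquad n_2=\lceil\sqrt K\rceil.$$
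Choose $q\ge3$ and integers $j_a$ with $\xi_a=e^{2\pi\mathrm ij_a/q}$. Let $Z$ be the cyclic permutation matrix of order $q$.

A *chain of type $a$* is a sequence of levels with $q$ nodes each. The transition block within a level is $(1-\varepsilon)Z^{j_a}$, and the block from one level to the next is $\varepsilon I$. Take one chain of type 1 with $n_1+1$ levels. For each $i=0,\dots,n_2$, take one chain of type 2 with $i+1$ levels. Arrange the chains in a ring, joining the last level of each to the first level of the next by a block with all entries $\varepsilon/q$.

The resulting matrix is doubly stochastic, and its entries are multiples of $1/D$, where $D=q/\varepsilon$. Replace each node by $D$ copies. Replace an entry $j/D$ by links from each copy $i$ of the source to copies $i+1,\dots,i+j \pmod D$ of the target. We obtain an unweighted $D$-regular graph with $O(K)$ nodes. Let $P$ be its transition matrix.

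Let $Z\mathbf z=e^{2\pi\mathrm i/q}\mathbf z$. Consider vectors that are constant on copies and have the form $\operatorname{Re}(y\mathbf z)$, $y\in\mathbb C$, on each level. Since $\mathbf z^T\mathbf z=0$, we may scale $\mathbf z$ so that this representation by one complex number per level is an isometry. These vectors sum to zero on each level, so the joining blocks annihilate them. On a chain of type $a$, the matrix $P$ acts as $z_aI+\varepsilon N$, where $N$ is the nilpotent shift to the next level.

Let $\mathbf b_1$ have $y=1$ on the first level of the type 1 chain. Let $\mathbf b_2$ have $y=(\sigma_i^2-\sigma_{i+1}^2)^{1/2}$ on the first level of the $i$th type 2 chain for $i<n_2$, and $y=\sigma_{n_2}$ for $i=n_2$. All other entries are zero. Put $\sigma_{1,l}=1$ and $\sigma_{2,l}=\sigma_l$. The vectors $N^l\mathbf b_a$, $0\le l\le n_a$, have disjoint supports and norms $\sigma_{a,l}$. We have thus realized a weighted shift inside a sum of unweighted shifts, as in Rota's model [13].

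Let $W$ be the span of these vectors with complex coefficients, viewed as a subspace of $\mathbb R^n$. It is invariant under $P$. Put $\mathbf b=\mathbf b_1+\mathbf b_2$, and note that $\|\mathbf b\|_1$ is bounded independently of $K$. Since $|z_a|<1$, there is $\mathbf w\in W$ with $(P-I)\mathbf w=\mathbf b$. With $\mathbf e$ the vector of ones and $t>0$ small, $\mathbf v=\mathbf e/n+t\mathbf w$ is a positive probability vector. The initial guess $\mathbf x_0=\mathbf v$ has residual
$$\mathbf r_0=\alpha(P-I)\mathbf v=\alpha t\,\mathbf b.$$

We use coordinates in the orthonormal basis $N^l\mathbf b_a/\sigma_{a,l}$, and write $[x^l]$ for a Taylor coefficient. For a real polynomial $F$,
$$(F(A)\mathbf b)_{a,l}=\sigma_{a,l}\,[x^l]F(\varphi_a(x)). \tag{5.2}$$
It follows that $\mathcal L=\mathcal L_1+\mathcal L_1^*+\mathcal L_2+\mathcal L_2^*$, where
$$\mathcal L_a(F)=\frac12\sum_{l=0}^{n_a}g_{a,l}\,\sigma_{a,l}\,[x^l]F(\varphi_a(x)). \tag{5.3}$$
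The $g_{a,l}$ have independent standard normal real and imaginary parts. The conjugate functionals are $\mathcal L_a^*(F)=\overline{\mathcal L_a(F^*)}$, with $F^*(z)=\overline{F(\bar z)}$.

In the rest of this section, $C$ denotes constants independent of $\kappa,\delta,k,K$. For a polynomial $F$, let $\|F\|$ be the sum of the moduli of its coefficients.

**Lemma 5.1.** *For every real polynomial $F$ and $0\le J\le n_a$,*
$$\max_{j\le J}\frac{|F^{(j)}(\lambda_a)|}{j!}\le\frac{e^{C(J+1)}}{\sigma_{a,J}}\|F(A)\mathbf b\|_2.$$
*In particular, if $\deg F\le2K$, then $\|F\|\le e^{C(\deg F+1)}\|F(A)\mathbf b\|_2$. Hence $d>2K$.*

*Proof.* Let $T$ be the Taylor polynomial of degree $J$ of $F\circ\varphi_a$. By (5.2), its coefficients are at most $\|F(A)\mathbf b\|_2/\sigma_{a,J}$ in modulus. On a fixed disk about $\lambda_a$, the local inverse $\varphi_a^{-1}$ is analytic and has modulus at most one. The functions $F$ and $T\circ\varphi_a^{-1}$ have the same derivatives at $\lambda_a$ through order $J$, so Cauchy's estimates give the first claim. For the second, take $a=1$ and $J=\deg F$. ∎

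**5.2. The main estimate.** The three lower bounds all follow from one inequality.

**Proposition 5.2.** *If $\kappa$ is sufficiently large, then for each $\delta\in(0,1)$ there is $c>0$, independent of $K$, such that with probability at least $1-\delta$,*
$$\|Q(A)\pi_k(A)\mathbf b\|_2\ge c\,\gamma^k\,|Q(\lambda)|\,|\pi_k(z)| \tag{5.4}$$
*for all $k\le K$, all $z\in V$, and all nonzero real polynomials $Q$ of degree at most $k$ with only real zeros.*

*Proof.* **Step 1: the random event.** There is $B=B(\delta)$ such that, with probability at least $1-\delta$, for all $k\le K$ and all $a,l$,
$$\begin{gathered}B^{-1}(l+1)^{-2}\le|g_{a,l}|\le B(l+1),\\ |(\mathbf Y_k)_{a,l}|\le B(k+1)^4(l+1)^2,\qquad |h_k|\ge B^{-1}e^{-C(k+1)}.\end{gathered} \tag{5.5}$$
The bounds on $g_{a,l}$ and $\mathbf Y_k$ follow from Gaussian estimates and Lemma 4.1, since the failure probabilities are summable.

For the last bound, note that $h_k=\mathcal L(z^k\pi_k)$ equals $\mu_{2k}$ plus a function of $\mu_0,\dots,\mu_{2k-1}$. Given these earlier moments, $\mu_{2k}$ is Gaussian. Its standard deviation is the minimum of $\|F(A)\mathbf b\|_2$ over monic real $F$ of degree $2k$, which is at least $e^{-C(2k+1)}$ by Lemma 5.1. Enlarging $C$ makes these failure probabilities summable too.

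The rest of the proof is deterministic. By "large $k$" we mean $k_0\le k\le K$. The threshold $k_0$ and the terms $o(k)$ may depend on $\kappa$ and $\delta$, but are uniform in $K$, $Q$, $z$, and $\mathbf g$ satisfying (5.5).

For $k<k_0$, compactness gives $\|Q\pi_k\|\ge c\|Q\|\|\pi_k\|$, and (5.4) follows from Lemma 5.1. We may therefore assume that $k$ is large, and we drop the subscript $k$.

**Step 2: a first localization of the Ritz values.** By (5.3), (5.5), and Cauchy's estimates on $|x|=2$, we have $|\mu_j|\le Be^{C(j+1)}$. Cramer's rule and $\tau_k=h_0\cdots h_{k-1}$ give the crude bound $\|\pi\|\le e^{Ck^2}$. By (5.2), $|\mathbf Y_{a,l}|\le e^{Ck^2}2^{-l}$. Using this for $l>k^3$ and (5.5) for $l\le k^3$, we obtain
$$\sum_{a,l}(l+1)|\mathbf Y_{a,l}|\le k^C.$$

If $|z-\lambda_a|\ge r$, the $j$th Taylor coefficient of $1/(z-\varphi_a(x))$ is at most $2^{1-j}/|z-\lambda_a|$ in modulus. Since $\sigma_{a,l+j}\le\sigma_{a,l}$,
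$$\Big|\frac1h\mathcal L_a\Big(\frac{\pi^2}{z-\cdot}\Big)\Big|\le\frac{B}{|z-\lambda_a|}\sum_{l,j}(l+j+1)2^{-j}|\mathbf Y_{a,l}|.$$
Thus, outside the four disks of radius $r$ about $\theta,\bar\theta,\lambda,\bar\lambda$,
$$(1+|z|)|G(z)|\le k^C. \tag{5.6}$$

Since $zG(z)\to1$, this has three consequences. First, by (4.2), at most $C\log k$ Ritz values lie outside the four open disks of radius $2r$. Second, (4.2) on the exterior of a fixed large disk $|z|\le\varrho$ gives $\prod_t\max(1,|t|/\varrho)\le k^C$ for the Ritz values $t$. Hence
$$\|\pi\|\le\prod_t(1+|t|)\le e^{Ck}. \tag{5.7}$$
Third, in the exterior of the four disks of radius $2r$, each boundary circle has a fixed positive harmonic measure at infinity. The two-constants theorem [12] gives
$$\max_{|z-\lambda|=2r}|G(z)|\ge k^{-C}. \tag{5.8}$$

**Step 3: a polynomial that nearly annihilates $\mathcal L_2$.** Put $\nu_i=\mathcal L_2((z-\lambda)^i)$. The coefficient $[x^l](\varphi_2-\lambda)^i$ vanishes for $l<i$ and is at most $2^{-l}$ in modulus. Hence $|\nu_i|\le2B\sigma_i$. For large $j\le n_2$,
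$$|\nu_j|\ge\tfrac12|g_{2,j}|\,|\varphi_2'(0)|^j\sigma_j-2B\sigma_{j+1}\ge e^{-Cj}\sigma_j.$$
Fix such a $j$ and put $s=\exp(-\kappa j^{\kappa-1})$. For $i\ge0$,
$$i^\kappa-j^\kappa-\kappa j^{\kappa-1}(i-j)=(i-j)^2\sum_{l=0}^{\kappa-2}(l+1)j^li^{\kappa-2-l}\ge(i-j)^2j^2.$$
Thus $\sigma_is^{-i}\le e^{-(i-j)^2j^2}\sigma_js^{-j}$, and for large $j$,
$$\sum_{i\ne j}|\nu_i|s^{-i}\le\tfrac12|\nu_j|s^{-j}. \tag{5.9}$$

We seek a polynomial
$$\chi(z)=\sum_{l=0}^{j+1}y_l\,s^{j+1-l}(z-\lambda)^l,\qquad y_{j+1}=1,$$
with $\mathcal L_2((z-\lambda)^i\chi)=0$ for $0\le i\le j$. These equations read $\sum_ly_l\nu_{i+l}s^{-(i+l)}=0$. By (5.9), the coefficient of $y_{j-i}$ in equation $i$ is, in modulus, at least twice the sum of the moduli of all other coefficients. The system therefore has a unique solution, and $|y_l|\le1$.

For $i>j$, (5.9) gives
$$|\mathcal L_2((z-\lambda)^i\chi)|\le s^{j+1+i}\cdot2|\nu_j|s^{-j}\le s^{i+1}.$$
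Expanding in a Taylor series, we conclude that every $F$ analytic on $|z-\lambda|\le r$ satisfies
$$|\mathcal L_2(\chi F)|\le(s/r)^j\max_{|z-\lambda|\le r}|F(z)|. \tag{5.10}$$
Since $s$ is small, we also have
$$\tfrac12\le\frac{|\chi(z)|}{|z-\lambda|^{j+1}}\le2\qquad(|z-\lambda|\ge2r). \tag{5.11}$$
The factor $s^j$ in (5.10) equals $\sigma_j^\kappa$, whereas Lemma 5.1 loses only about $\sigma_j$. The rest of the proof exploits this gap.

**Step 4: few Ritz values approach $\lambda$.** For $2r\le|z-\lambda|\le5r$, write
$$\chi(z)\mathcal L_2\Big(\frac{\pi}{z-\cdot}\Big)=\mathcal L_2\Big(\pi\,\frac{\chi(z)-\chi}{z-\cdot}\Big)+\mathcal L_2\Big(\frac{\chi\pi}{z-\cdot}\Big).$$
The first term on the right is a polynomial in $z$. The other three parts of $\mathcal L(\pi/(z-\cdot))$ have poles only at $\theta,\bar\theta,\bar\lambda$. By (4.1), there is thus a function $H$, analytic on the whole disk $|z-\lambda|\le5r$, such that
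$$|\chi G-\pi H|\le(s/r)^je^{C_0k}\qquad(2r\le|z-\lambda|\le5r).$$
Here we used (5.10), (5.7), and the lower bound on $|h|$. In particular, $C_0$ does not depend on $\kappa$.

Put $C_1=C_0+2$ and choose
$$j=\big\lceil(C_1k/\kappa)^{1/\kappa}\big\rceil.$$
For large $k$, this $j$ is large and at most $\sqrt k\le n_2$, so Step 3 applies. Also $s^j\le e^{-C_1k}$ and $r^{-j}\le e^k$, so the error above is at most $e^{-k}$. By (5.6), (5.8), and (5.11), the function $\Phi=\pi H$ satisfies
$$\max_{|z-\lambda|=5r}|\Phi|\le k^C(5r)^{j+1},\qquad\max_{|z-\lambda|=2r}|\Phi|\ge k^{-C}(2r)^{j+1}. \tag{5.12}$$

A Blaschke factor of the larger disk, with its zero in the smaller disk, has modulus at most $20/29$ on the smaller disk. By (5.12), $\Phi$, and therefore $\pi$, has $O(j+\log k)=o(k)$ zeros within $2r$ of $\lambda$. The same holds at $\bar\lambda$ by symmetry. With Step 2, this shows that all but $o(k)$ Ritz values lie within $2r$ of $\theta$ or $\bar\theta$.

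Now write $\Phi=\sum_i\Phi_i(z-\lambda)^i$. The upper bound in (5.12) gives
$$|\Phi_i|(2r)^i\le k^C(2r)^{j+1}(2/5)^{i-j-1}.$$
For a suitable $J=j+O(\log k)$, the terms with $i>J$ account for less than half of the lower bound in (5.12). Hence
$$\max_{i\le J}|\Phi_i|\ge e^{-o(k)}. \tag{5.13}$$
For large $k$ we have $J\le n_2$, $J\log k=o(k)$, and $\sigma_J=e^{-C_1k/\kappa-o(k)}$.

**Step 5: the residual.** Factor $\pi=\pi_{\rm in}\pi_{\rm out}$ into monic polynomials, where $\pi_{\rm in}$ has exactly the zeros in $|z-\lambda|<3r$. Its degree is $o(k)$. By (5.12) and the maximum principle, $|\Phi/\pi_{\rm in}|\le e^{o(k)}$ on $|z-\lambda|\le5r$.

The polynomial $Q\pi_{\rm out}$ has degree at most $2k$. All its zeros are at distance at least $3r$ from $\lambda$, because those of $Q$ are real and $|\operatorname{Im}\lambda|>5r$. For $|z-\lambda|\le r/k$, it follows that
$$|Q(z)\pi_{\rm out}(z)|\ge\Big(1-\frac1{3k}\Big)^{2k}|Q(\lambda)\pi_{\rm out}(\lambda)|\ge\tfrac13|Q(\lambda)\pi_{\rm out}(\lambda)|.$$
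By Cauchy's estimates, the Taylor coefficients of $\Phi/(Q\pi)$ at $\lambda$ through order $J$ are at most $e^{o(k)}/|Q(\lambda)\pi_{\rm out}(\lambda)|$ in modulus. Since $\Phi=Q\pi\cdot\Phi/(Q\pi)$, (5.13) forces some Taylor coefficient of $Q\pi$ of order at most $J$ to have modulus at least $e^{-o(k)}|Q(\lambda)\pi_{\rm out}(\lambda)|$. Lemma 5.1 now gives
$$\|Q(A)\pi(A)\mathbf b\|_2\ge e^{-C_1k/\kappa-o(k)}|Q(\lambda)\pi_{\rm out}(\lambda)|. \tag{5.14}$$

Finally, compare $|\pi_{\rm out}(\lambda)|$ with $|\pi(z)|$ for $z\in V$. By (5.1), each conjugate pair of zeros within $2r$ of $\theta,\bar\theta$ contributes a factor at least $\gamma_1^2$ to the ratio. Each of the remaining $o(k)$ zeros $t$ contributes $1/|z-t|$ if $|t-\lambda|<3r$, and $|\lambda-t|/|z-t|$ otherwise. Both are bounded below by a positive constant. Therefore
$$|\pi_{\rm out}(\lambda)|\ge\gamma_1^ke^{-o(k)}|\pi(z)|.$$
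Choose $\kappa$ so that $\gamma_1e^{-C_1/\kappa}>\gamma$. Then (5.14) gives (5.4) for large $k$. ∎

**5.3. Proof of Theorem 3.2.** For (a), choose a generic pair with $u(\varphi(\xi_2),\varphi(\xi_1))>\gamma$, and apply (5.4) with $Q=1$ and $z=0$. The bound passes to the 1-norm because $\|\cdot\|_1\ge\|\cdot\|_2$ and $\|\mathbf b\|_1$ is bounded.

For QMR, suppose $\gamma>1$ and scale the residuals so that $\mathbf r_0=\mathbf b$. By (2.4), $\mathbf r_k^Q=T_k(A)\mathbf b$, where
$$T_k=\sum_{j\le k}t_jp_j,\qquad T_k(0)=1,\qquad 0\le t_j\le\|\mathbf b\|_2^2/\|\mathbf r_j\|_2^2.$$
Apply (5.4) at $z\in V$ and at $0$ and multiply. This gives $\|\mathbf r_j\|_2^2\ge c^2\gamma^{2j}|p_j(z)|$, so
$$|T_k(z)|\le\|\mathbf b\|_2^2\,c^{-2}\sum_{j\ge0}\gamma^{-2j}\qquad(z\in V).$$
The analytic functions on $V$ with this bound and value $1$ at $0$ form a compact family. Since $V$ is connected, none of them vanishes to infinite order at $\theta$. Hence there are $J_0$ and $c'>0$, independent of $k$ and $K$, with $\max_{j\le J_0}|T_k^{(j)}(\theta)|\ge c'$. We may assume $2K\ge J_0$, by enlarging $K$ and the constant in the size bound. Lemma 5.1 with $a=1$ completes (a).

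For (b), choose a generic pair and $\gamma'<u(\varphi(\xi_2),\varphi(\xi_1))$ such that $\gamma'|\operatorname{Im}\lambda|/|\lambda|>\gamma$ for all small $\varepsilon$. Every real $\omega$ satisfies $|1-\omega\lambda|\ge|\operatorname{Im}\lambda|/|\lambda|$. Apply (5.4) with $\gamma'$ in place of $\gamma$, with $z=0$, and with $Q(t)=\prod_{j\le k}(1-\omega_jt)$. ∎

The same argument covers the half-step residuals of BiCGSTAB, for which $Q$ has one factor fewer.

*Remark 5.3.* These systems are very easy for GMRES. Let $F$ be the real quartic with $F(0)=1$ and zeros $\theta,\bar\theta,\lambda,\bar\lambda$. Then $F\circ\varphi_a=O(\varepsilon)$ on $|x|\le2$, so $\|F(A)|_W\|_2=O(\varepsilon)$. Every cycle of GMRES(4) reduces the residual by this factor. Eigenvalue clustering, by which the preconditioner is assessed in [8], can thus fail to control BiCGSTAB even when it does control GMRES.

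*Remark 5.4.* The customary choice $\mathbf g=\mathbf r_0$ does not help on these graphs. It makes $\mathcal L(F)$ a multiple of $F(\theta)+F(\bar\theta)+F(\lambda)+F(\bar\lambda)$. Then $\tau_k=0$ for all $k\ge5$, and for $K\ge2$ the process breaks down before reaching the solution.

## 6. Damping factors and inner-outer preconditioning

Put
$$s(\alpha)=\frac{\sqrt2\,\alpha^2}{(1-\alpha)\sqrt{1+\alpha^2}}.$$
This function is increasing, and $s(0.6)>1.09$.

**Corollary 6.1.** *Without preconditioning, the following hold.*

(a) *The worst-case factor of BiCG is $2\alpha/(1-\alpha)$. It is below one for $\alpha<1/3$. For $\alpha>1/3$, BiCG can diverge and QMR can stagnate.*

(b) *For $\alpha\ge0.6$, BiCGSTAB can diverge with any factor in $(1,s(\alpha))$.*

(c) *BiCGSTAB satisfies the bound of Theorem 3.1 if its parameters are restricted to $0<\omega_j\le1$. Standard BiCGSTAB does so if $P$ is doubly stochastic and $\alpha<1/3$.*

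*Proof.* Here $\Gamma$ is the circle of radius $\alpha$ about $1$. On it, $|\theta-\lambda|$ and $|\bar\theta-\lambda|$ are at most $2\alpha$, and $|\theta|\ge1-\alpha$. Equality holds throughout for $\theta=1-\alpha$ and $\lambda=1+\alpha$, which gives (a). Taking $\theta=1-\alpha$ and $\lambda=1+\mathrm i\alpha$ gives $S(\varphi)\ge s(\alpha)$, and hence (b).

For (c), we have $\|I-\omega A\|_1\le|1-\omega|+\alpha\omega\le1$ whenever $0\le\omega\le2/(1+\alpha)$. If $P$ is doubly stochastic, then $\|P\|_2\le1$. The standard parameter has the form $\mathbf y^TA\mathbf y/\|A\mathbf y\|_2^2$, so it lies in $(0,1/(1-\alpha)]$. For $\alpha<1/3$ this interval is inside the required range. ∎

The graphs in (b) are regular, so the standard parameters are positive there as well. The divergence occurs without any breakdown.

**Corollary 6.2.** *Consider the inner-outer preconditioner* (2.2).

(a) *With exact inner solves, the worst-case factor of BiCG is*
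$$R(\varphi)=\frac{2(\alpha-\beta)}{(1-\alpha)(1+\beta)}.$$
*It is below one precisely when $\beta>(3\alpha-1)/(3-\alpha)$. BiCGSTAB can diverge when $\beta\le(5\alpha-3)/(5-3\alpha)$.*

(b) *BiCG can diverge whenever*
$$\min\Big\{m+1,\frac1{1-\beta}\Big\}<\frac1{2(1-\alpha)}.$$
*For $\beta=\alpha$ and finite $m$, its worst-case factor is below one precisely when $\alpha^{m+1}<1/3$.*

(c) *For any fixed $m$ and $\beta<1$, BiCGSTAB can diverge for all $\alpha$ sufficiently close to one.*

*Proof.* By (2.3), for $m=\infty$ the curve $\Gamma$ is a positive multiple of the circle of radius $\alpha_\beta$ about $1$. Both $R$ and $S$ are invariant under this scaling. The computations in Corollary 6.1, with $\alpha_\beta$ in place of $\alpha$, give (a).

For (b), note that $\varphi(0)=1$ and
$$0<\varphi(1)\le(1-\alpha)\min\{m+1,1/(1-\beta)\}.$$
The stated condition gives $\varphi(1)<1/2$, and (4.3) then gives $R(\varphi)\ge1/\varphi(1)-1>1$. If $\beta=\alpha$, then $\varphi(z)=1-(\alpha z)^{m+1}$, so $\Gamma$ is the circle of radius $\alpha^{m+1}$ about $1$.

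For (c), take $\theta=\varphi(1)$, which tends to zero as $\alpha\to1$. The limit of $\varphi$ is nonconstant, so it is nonreal at some point $\xi$ of the unit circle. Taking $\lambda=\varphi(\xi)$ shows that $S(\varphi)\to\infty$. ∎

Thus, as $\alpha\to1$, on the order of $1/(1-\alpha)$ Neumann terms are both necessary and sufficient to bring the worst-case factor of BiCG below one. Table 6.1 evaluates the formulas at the damping factors used in the BiCGSTAB experiments of [8].

**Table 6.1.** *Worst-case factors without preconditioning, and thresholds for exact inner solves. Values are rounded.*

| $\alpha$ | BiCG factor | BiCGSTAB factor, at least | BiCG factor below one for $\beta$ above | BiCGSTAB can diverge for $\beta$ up to |
|---|---|---|---|---|
| 0.85 | 11.3 | 5.19 | 0.721 | 0.510 |
| 0.99 | 198 | 98.5 | 0.980 | 0.961 |
| 0.999 | 1998 | 998 | 0.998 | 0.996 |

## 7. Conclusions

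A Gaussian shadow vector prevents exact breakdown of BiCG, but it does not prevent divergence. We have determined the worst-case factor for every admissible preconditioner, and shown that QMR and BiCGSTAB inherit the failure. The inner-outer preconditioner with exact solves replaces $\alpha$ by $(\alpha-\beta)/(1-\alpha\beta)$, and the threshold for BiCG is the point where this quantity equals $1/3$.

These are worst-case results in exact arithmetic. The teleportation vectors contain very small perturbations of the uniform vector, and the constant $c$ in Theorem 3.2 may be below a practical tolerance. We do not claim that this mechanism caused the failure on `in-2004`.

For standard BiCGSTAB we have not found the exact threshold. On doubly stochastic matrices it lies between $1/3$ and $0.6$. Our lower bound also does not cover several shadow vectors, or stabilizing polynomials with nonreal zeros such as those of [14].
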